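# Minimax rates, up to logarithms, for modal regression with limited memory and few passes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how accurately a linear modal regression can be fitted when $n$ observations are read in $q$ passes with $M$ bits of memory. The dimension $p$ is fixed, the covariates are bounded and have a bounded density, and the error density is Hölder smooth of order $s\ge2$, with a peak that may be flat. For $M\ge\log^2n$ and polylogarithmic $q$, we determine the minimax excess modal risk up to logarithmic factors. The rate has up to three regimes, and limited memory creates a curse of dimensionality that the full-data problem does not have. If nothing is assumed about the sharpness of the peak, the full-data rate $n^{-s/(2s+1)}$ requires $qM\ge n^{\min\{1,p/(2s+1)\}}$, up to logarithms, and this much memory suffices with one pass. For $p\ge2s+1$, a procedure that attains this rate in few passes must therefore keep nearly as many bits as there are observations. Under a uniform quadratic margin condition, by contrast, $\log^2n$ bits give the usual rate up to logarithms. The lower bound covers all streaming algorithms. Its proof combines a clipped likelihood ratio with an estimate for the Radon transform.

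**KEYWORDS** Modal regression; massive data; memory constraint; minimax rate; divide-and-conquer

## 1. Introduction

A data set that does not fit in memory is usually analysed in batches. Each batch is loaded and reduced to a summary, the summaries are accumulated, and the sweep is repeated a few times. The basic statistical question is how much accuracy is lost by working in this way.

Three lines of work bear on this question. The first concerns convex losses, for which the loss of accuracy is often negligible. Jordan et al. (2019) use a surrogate likelihood, and Chen et al. (2019) recover the full-data efficiency of quantile regression by iterating a linear-type estimator under a memory constraint. The second concerns modal regression (Kemp & Santos Silva, 2012; Yao & Li, 2014), whose objective is not concave. Wang and Li (2021) and Jin et al. (2023) give distributed procedures for it. Ma and Xia (2025) carry the linear-type estimator over to modal regression, so that each round accumulates only one matrix and one vector. They propose it both for several machines and for one machine that reads the data batch by batch. The third line proves lower bounds for every algorithm with limited memory, and we return to it below.

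Ma and Xia (2025) assume a strict global mode and three bounded derivatives of the error density, but no curvature at the mode. The remainder in their expansion contains a term of the same order as the error of the initial estimator. Their analysis thus leaves open whether their procedure, or any other with small summaries, can match the full-data accuracy under such assumptions.

We show that it cannot be matched in few passes, and we find the best accuracy that can be reached. Consider fixed dimension $p$, bounded covariates with a bounded density, smoothness $s\ge2$, and no condition on the sharpness of the peak. With $M\ge\log^2n$ bits and a polylogarithmic number of passes, the minimax excess modal risk is, up to logarithmic factors,

$$
\max\Big\{n^{-\frac{s}{2s+1}},\ \min\Big[(nM)^{-\frac{s}{2s+1+p}},\ (nM^p)^{-\frac{s}{(2s+1)(p+1)}}\Big]\Big\}.
$$

The first term is the full-data rate, whose exponent does not involve $p$. The second is attained by keeping running sums, and the third by storing selected raw observations. With three derivatives and $p\ge7$, the full-data rate needs memory of nearly order $n$. Theorem 2.1 also covers flat peaks of a given order, for which it gives the rate for the coefficients themselves. Its lower bound holds for any number of passes. In the setting above, it is sharp up to logarithms for every number of passes when $p\le2s+1$.

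The closest earlier lower bound is that of Dagan and Shamir (2018), which builds on Shamir (2014). For $N$ pairwise uncorrelated perturbations of relative size $A$, they prove that $qnM$ must be of nearly order $N/A^2$, provided that $A$ is at most about $N^{-3}$. They note that storing raw data defeats this bound for larger $A$, and they leave its range of validity open. Our problem has $N$ far larger than $1/A$ when $p$ is large, so we must locate this transition and also find the rate beyond it. Garg et al. (2026) obtain multi-pass bounds for planted structures that are nearly tight at logarithmic memory. Quan and Lin (2022) and Wu et al. (2026) treat streaming nonparametric regression and mean estimation.

The methods of Raz (2017) and Garg et al. (2018, 2021) allow very many hypotheses. They locate a memory size below which exponentially many observations are needed, but they do not give sharp polynomial exponents. Lyu et al. (2023) treat parity learning with several passes, and two recent preprints (arXiv:2612.46031 and arXiv:2612.49123) treat growing numbers of passes and the optimal dependence on noise. From this literature we take the ideas of truncating the likelihood along the computation and of attaching a test vector to each memory state. We also use the rectangle property of communication protocols (Kushilevitz & Nisan, 1997), and Maurey's sampling method (Pisier, 1981) in the multiscale form of Bourgain (2014) and Haviv and Regev (2017). The sharp exponents come from a maximal inequality for the mass lost by truncation, and from the Radon transform estimate of Oberlin and Stein (1982).

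Section 2 gives the model, the algorithm and the theory. Section 3 evaluates the rates in two examples. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimators with limited memory

Let $Z_t=(X_t,Y_t)$, $t=1,\ldots,n$, be independent copies of $(X,Y)$, where

$$
Y=X^\top\beta+\varepsilon,\qquad X=(1,\tilde X^\top)^\top\in\mathbb R^p,\qquad \beta\in\mathcal B=[-1,1]^p .
$$

For every $x$, the conditional density $f(u\mid x)$ of $\varepsilon$ has a strict global maximum at $u=0$. For $b\in\mathcal B$, put

$$
Q(b)=Ef\{X^\top(b-\beta)\mid X\},\qquad \mathcal E(b)=Q(\beta)-Q(b).
$$

Thus $Q(b)$ is the density at zero of the residual $Y-X^\top b$. It is the population version of the kernel objective of modal regression, and $\mathcal E$ is the excess modal risk (Feng et al., 2020).

An *$(M,q)$-estimator* keeps a state in $\{0,1\}^M$, starts from a fixed state, and reads $Z_1,\ldots,Z_n$ in this order $q$ times. At step $t$ of pass $j$, it replaces its state $\sigma$ by $\Phi_{j,t}(\sigma,Z_t)$. Its output $\hat\beta\in\mathcal B$ is a function of the final state. The maps are arbitrary measurable functions and may depend on a random seed that is independent of the data. The current observation is seen exactly, and computing time is not restricted.

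Consider a divide-and-conquer procedure that holds a batch of $m$ observations, accumulates a summary of $O(m)$ numbers, and uses $O(\log n)$ bits per number. With $q$ rounds, it is an $(M,q)$-estimator with $M=O(m\log n)$. This includes the procedure of Ma and Xia (2025) run at that precision.

### 2.2. A count-or-store algorithm

Let $s_0=\lceil s\rceil-1$, where $s\ge2$ is the smoothness in Condition (C2) below. Let $K$ be a Lipschitz kernel supported on $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i\le s_0$. Write $K_h=h^{-1}K(\cdot/h)$.

At level $j$, put $h_j=2^{-j}$ and divide $\mathcal B$ into cubes of side $h_j$, called *cells*. The *nodes* are the points of $(h_j/s_0)\mathbb Z^p\cap\mathcal B$, so each cell has $(s_0+1)^p$ of them. From the first $m_j$ observations of a batch, we compute

$$
\hat Q_j(b)=\frac1{m_j}\sum_{i=1}^{m_j}K_{h_j}(Y_i-X_i^\top b)
$$

at the nodes of a group of cells. One reading of a batch can serve a group in either of two ways.

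* *Counting.* Keep one running sum for each node of the group.
* *Storing.* Let the group be a cube of $k^p$ cells with a corner $b_0$. Keep the observations with $|Y_i-X_i^\top b_0|\le(pk+1)h_j$. When $\|X_i\|_\infty\le1$, the other observations contribute nothing at any node of the group.

In either case the group is taken as large as the memory allows. Stored numbers are rounded to multiples of $n^{-2}$.

**Algorithm 1** (count-or-store search)

> **Input:** a last level $j_*$, sample sizes $m_0\le\cdots\le m_{j_*}$, and radii $r_j$.
>
> Split the data into batches of $m_{j_*}$ consecutive observations, to be read cyclically. Set $\mathcal B_0=\mathcal B$.
>
> **For** $j=0,\ldots,j_*$:
>
> A. Visit the cells of $\mathcal B_j$, one group per reading. Use counting or storing, whichever needs fewer readings.
>
> B. In each cell, interpolate $\hat Q_j$ by a polynomial of degree $s_0$ in each coordinate, and maximize it over the points of $n^{-2}\mathbb Z^p$ in the cell. Retain only the best value found at this level and its location $\hat\beta_j$.
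>
> C. Let $\mathcal B_{j+1}$ be the smallest box of level-$(j+1)$ cells containing $\{b\in\mathcal B:\|b-\hat\beta_j\|_\infty\le r_j\}$.
>
> **Output:** $\hat\beta_{j_*}$, or $0$ if the memory overflows.

Counting is the elementary strategy discussed by Dagan and Shamir (2018). The tuning constants are specified in the Appendix and depend on the parameters $s,\alpha,L$ below.

### 2.3. Theoretical analysis

We impose the following conditions.

(C1) The vector $\tilde X$ has a fixed, bounded Lebesgue density on $[-1,1]^{p-1}$. If $p=1$, then $X=1$.

(C2) For every $x$, the function $f(\cdot\mid x)$ and its first $s_0$ derivatives are bounded by $L$, and $|f^{(s_0)}(u\mid x)-f^{(s_0)}(u'\mid x)|\le L|u-u'|^{s-s_0}$.

(C3) For all $b\in\mathcal B$, $\|b-\beta\|_\infty\le L\,\mathcal E(b)^\alpha$.

Condition (C3) is a margin condition. For $\alpha=0$ and $L\ge2$ it imposes nothing. If $f(0\mid x)-f(u\mid x)\ge c|u|^\kappa$ for $|u|\le2p$, with $\kappa\ge2$, it holds with $\alpha=1/\kappa$ and a suitable $L$. A uniformly quadratic peak corresponds to $\alpha=1/2$.

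Let $\mathcal P$ be the class of models satisfying (C1)–(C3), and define

$$
\mathcal R(n,M,q)=\inf_{\hat\beta}\sup_{P\in\mathcal P}E_P\,\mathcal E(\hat\beta),
$$

where the infimum is over all $(M,q)$-estimators. Put $\nu=2+1/s$, $d=1/s-\alpha$ and

$$
\Delta(n,M,q)=\max\Big\{n^{-\frac1\nu},\ \min\Big[(qnM)^{-\frac1{\nu+pd}},\ (qnM^p)^{-\frac1{\nu+p(d+2)}}\Big]\Big\}.
$$

**Theorem 2.1.** *Fix $p\ge1$, $s\ge2$, $0\le\alpha<1/s$ and a covariate law satisfying* (C1)*. Fix $L\ge L_0$, where $L_0$ depends only on these. There are constants $C$ and $n_0$ such that, for all $n\ge n_0$, $M\ge\log^2n$ and $q\ge1$,*

$$
\Delta(n,qM,1)\,\log^{-C}n\ \le\ \mathcal R(n,M,q)\ \le\ \Delta(n,M,q)\,\log^{C}n. \tag{1}
$$

*Algorithm 1 attains the upper bound. If $\alpha>0$, the minimax value of $E\|\hat\beta-\beta\|_\infty$ satisfies the same bounds with $\Delta$ replaced by $\Delta^\alpha$.*

**Corollary 2.1.** *Under the conditions of Theorem 2.1, the following hold up to powers of $\log n$.*

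(i) *If $q$ is at most a fixed power of $\log n$, then $\mathcal R(n,M,q)$ is of order $\Delta(n,M,1)$.*

(ii) *If $(p-1)d\le2$, then $\mathcal R(n,M,q)$ is of order $\max\{n^{-1/\nu},(qnM)^{-1/(\nu+pd)}\}$ for every $q$.*

(iii) *Let $M_*=n^{\min\{pd,\,d+2\}/\nu}$. The full-data rate $n^{-1/\nu}$ is attained in one pass with $M_*$ bits. For any $q$, attaining it requires $qM\ge M_*$.*

**Remark 2.1.** The exponents have a simple meaning. At accuracy $\delta$ there are about $\delta^{-pd}$ candidate cells, and a batch of about $\delta^{-\nu}$ observations is needed to evaluate one of them. A reading serves about $M$ cells by counting, or about $(M\delta^2)^p$ cells by storing. Part (i) says that, with few passes, no use of the memory improves on the better of these two by more than logarithmic factors.

**Remark 2.2.** For $s=3$, the distributions in the lower bound have a strict global mode, three bounded derivatives, a nondegenerate matrix $E\{f(0\mid X)XX^\top\}$ and bounded covariates, uniformly in $n$. They therefore meet the assumptions of Ma and Xia (2025). They have a narrow peak on a plateau and change with $n$, as is usual in minimax theory. When $(p-1)d>2$ and $q$ grows polynomially, the two sides of (1) can differ by a power of $q$. We do not know the exact rate in that case.

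The restriction $\alpha<1/s$ marks a real boundary. For sharper peaks, very little memory is enough.

**Proposition 2.1.** *Suppose that* (C1)–(C3) *hold with $s\ge2$ and $1/s\le\alpha\le1/2$. For large $n$, a one-pass estimator with $\lceil\log^2n\rceil$ bits satisfies*

$$
\sup_{P\in\mathcal P}E_P\,\mathcal E(\hat\beta)\le C\,(\log^2n/n)^{\frac{s-1}{(2s+1)(1-\alpha)}} .
$$

For $\alpha=1/2$, this gives the classical rate $n^{-(s-1)/(2s+1)}$ for the coefficients, up to logarithms. It is in the spirit of the recursive mode estimator of Tsybakov (1990).

The lower bound in Theorem 2.1 rests on a result that does not refer to regression. Let $P_0$ be a probability measure, with expectation $E_0$, and let $\Theta$ be a set of $N$ indices. Let $P_\theta$ have density $1+g_\theta$ with respect to $P_0$, and write $g=(g_\theta)_{\theta\in\Theta}$. We assume the following for positive numbers $A,v,R,\Lambda$ and an integer $p\ge1$.

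(H1) There are indicator functions $\chi_\theta$ with $|g_\theta|\le A\chi_\theta$. Moreover, $\|g(z)\|_2^2\le R$ for all $z$, and $E_0\langle a,g\rangle^2\le A^2v\|a\|_2^2$ for all $a\in\mathbb R^\Theta$.

(H2) For every $\mathcal S\subset\Theta$, $E_0(\sum_{\theta\in\mathcal S}\chi_\theta)^{p+1}\le v|\mathcal S|^p$.

(H3) There is a measurable map $\underline g$, taking at most $e^\Lambda$ values in $[-1/2,1/2]^\Theta$, such that $g_\theta-n^{-2}\le\underline g_\theta\le g_\theta$ for all $\theta$.

**Proposition 2.2.** *Assume* (H1)–(H3)*. Let $B=qM\ge1$, let $n$ exceed a constant depending only on $p$, and let $\Lambda\ge6\log(nNB)$. Suppose that*

$$
A(1+A^2B)\le\Lambda^{-14},\qquad BR\le\Lambda^{-2}N,\qquad nA^2v\{B+(A^2B)^p\}\le\Lambda^{-10p-6}N. \tag{2}
$$

*For a deterministic $(M,q)$-estimator, let $\mathrm{TV}_\theta$ be the total variation distance between the laws of its final state under $P_\theta^n$ and $P_0^n$. Then $N^{-1}\sum_\theta\mathrm{TV}_\theta\le1/4$.*

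## 3. Examples

The following are evaluations of Theorem 2.1 at $s=3$. Logarithmic factors are omitted.

**Example 3.1.** Take $\alpha=0$ and polylogarithmic $q$. For $p=14$, the dimension of the chemical sensors data in Ma and Xia (2025), the minimax excess risk is

$$
(nM)^{-1/7}\ \text{ for } M\le n^{4/9},\qquad (nM^{14})^{-1/35}\ \text{ for } n^{4/9}\le M\le n,\qquad n^{-3/7}\ \text{ for } M\ge n .
$$

Table 1 compares three dimensions with the rate $M^{-3/7}$ obtained by keeping a subsample of size $M$. For $p=14$ and large memory, the best possible procedure gains little over subsampling.

**Table 1.** The exponent $\gamma$ in the rate $n^{-\gamma}$.

| $M$ | $\log^2n$ | $n^{1/4}$ | $n^{4/9}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|---|
| $p=3$ | 0.300 | 0.375 | 0.429 | 0.429 | 0.429 |
| $p=7$ | 0.214 | 0.268 | 0.310 | 0.375 | 0.429 |
| $p=14$ | 0.143 | 0.179 | 0.206 | 0.329 | 0.429 |
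| Subsample | 0 | 0.107 | 0.190 | 0.321 | 0.429 |

**Example 3.2.** Take $\alpha=1/4$, which allows a quartic peak. For $p\le25$ and every $q$, the minimax rate for $\|\hat\beta-\beta\|_\infty$ is

$$
\max\{n^{-3/28},\ (qnM)^{-3/(28+p)}\}.
$$

For $p=14$, the full-data rate is attained exactly when $qM\ge\sqrt n$. With a uniformly quadratic peak, Proposition 2.1 instead gives $n^{-2/7}$ from one pass and $\log^2n$ bits.

## Appendix. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$, $M$ or $q$. Besides standard inequalities, we use two published results.

*Matrix Chernoff bound* (Tropp, 2015, Theorem 5.1.1). If $G_t$ are independent positive semidefinite $N\times N$ matrices with operator norm at most $R$, then

$$
E\Big\|\sum_tG_t\Big\|_{\rm op}\le(e-1)\Big\|\sum_tEG_t\Big\|_{\rm op}+R\log N. \tag{A1}
$$

*Radon transform estimate* (Oberlin & Stein, 1982). For $p\ge2$, let $\mathsf TF(\omega,y)$ be the integral of $F$ over the hyperplane $\{b\in\mathbb R^p:\omega^\top b=y\}$, where $\omega\in\mathbb S^{p-1}$. Then

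$$
\|\mathsf TF\|_{L^{p+1}(\mathbb S^{p-1}\times\mathbb R)}\le C_p\|F\|_{L^{(p+1)/p}(\mathbb R^p)}. \tag{A2}
$$

We prove Proposition 2.2 first.

### Proof of Proposition 2.2

In this proof, $P$ and $E$ refer to independent observations from $P_0$, and constants depend only on $p$. Products, minima and inequalities between vectors in $\mathbb R^\Theta$ are coordinatewise. Since $n$ is large, so is $\Lambda$. Put

$$
\eta=\Lambda^{-2},\qquad B_1=B\Lambda^3,\qquad k=\lceil\Lambda^{10}(1+A^2B)\rceil .
$$

The first inequality in (2) gives $2Ak\Lambda\le\eta$.

*Step 1. Conditioning on the ends of the passes.* Let $\Gamma\in\{0,1\}^B$ list the states at the ends of the $q$ passes. For $\gamma=(\gamma_1,\ldots,\gamma_q)$, run the passes side by side, starting the first from the initial state and the $j$th from $\gamma_{j-1}$. Let $S_t^\gamma\in\{0,1\}^B$ list their states after $t$ observations. Then $S^\gamma_t=\Phi_t(S^\gamma_{t-1},Z_t)$, where $\Phi_t$ applies $\Phi_{j,t}$ to the $j$th component. Induction over the passes shows that $\Gamma=\gamma$ if and only if $S_n^\gamma=\gamma$.

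Let $\pi_t(\gamma,\sigma)$ be the probability that the steps $t+1,\ldots,n$ carry $\sigma$ to $\gamma$. Then $P(\Gamma=\gamma\mid Z_1,\ldots,Z_t)=\pi_t(\gamma,S_t^\gamma)$. Write

$$
S_t=S_t^\Gamma,\qquad \mathcal F_t=\sigma(\Gamma,Z_1,\ldots,Z_t),\qquad \mathbb E_t=E(\cdot\mid\mathcal F_t).
$$

By Bayes' formula, the conditional density of $Z_t$ given $\mathcal F_{t-1}$, with respect to $P_0$, is

$$
\rho_t(z)=\frac{\pi_t\{\Gamma,\Phi_t(S_{t-1},z)\}}{\pi_{t-1}(\Gamma,S_{t-1})}.
$$

We set $\rho_t=1$ on the null event where the denominator vanishes. Define the exceptional times and the Hellinger sum by

$$
J=\{t:\rho_t(Z_t)>4\},\qquad \mathsf h_t^2=\int(\sqrt{\rho_t}-1)^2\,dP_0,\qquad \mathcal H=\sum_{t=1}^n\mathsf h_t^2 .
$$

We have $\int\sqrt{\rho_t}\,dP_0=1-\mathsf h_t^2/2$, and $\sqrt\rho\le2(\sqrt\rho-1)^2$ for $\rho\ge4$. Hence

$$
\mathbb E_{t-1}\big\{\rho_t(Z_t)^{-1/2}(9/8)^{1\{t\in J\}}\big\}\le1-\mathsf h_t^2/4\le e^{-\mathsf h_t^2/4}.
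$$

On $\{\Gamma=\gamma\}$, the product of the $\rho_t(Z_t)$ telescopes to $1/P(\Gamma=\gamma)$. Iterating the last display and using $\log(9/8)>1/9$ gives

$$
Ee^{(|J|+\mathcal H)/9}\le\sum_\gamma P(\Gamma=\gamma)^{1/2}\le2^{B/2}.
$$

By Jensen's and Markov's inequalities,

$$
E|J|\le9B,\qquad P(\Omega_0)\ge1-e^{-\Lambda},\quad\text{where }\Omega_0=\{|J|+\mathcal H\le18B\Lambda\}. \tag{A3}
$$

*Step 2. A decreasing filtration.* Let $T_t$ be the list of the values $\underline g(Z_i)$ with $i\in J$ and $i\le t$. Put

$$
\Sigma_t=(\Gamma,S_t,T_t),\qquad \mathcal G_t=\sigma(\Sigma_t,Z_{t+1},\ldots,Z_n).
$$

The variable $\Sigma_t$ is $\mathcal F_t$-measurable and is a function of $(\Sigma_{t-1},Z_t)$. Hence $\mathcal G_t\subset\mathcal G_{t-1}$.

The event $\{\Sigma_t=(\gamma,\sigma,T)\}$ is the intersection of two events. The first says that the run started from $\gamma$ produces $(\sigma,T)$ on $Z_1,\ldots,Z_t$. The second says that $Z_{t+1},\ldots,Z_n$ carry $\sigma$ to $\gamma$. Thus the two blocks of observations are independent given $\Sigma_t$, and

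$$
E(F\mid\mathcal G_t)=E(F\mid\Sigma_t)\quad\text{for every bounded $\mathcal F_t$-measurable }F. \tag{A4}
$$

The number of values of $\Sigma_t$ whose list has length at most $18B\Lambda$ is at most $2^{2B}(18B\Lambda+1)e^{18B\Lambda^2}\le e^{B_1}$.

*Step 3. A clipped likelihood ratio.* Put $\tilde g_t=g(Z_t)1\{t\notin J\}$, which is measurable for both $\mathcal F_t$ and $\mathcal G_{t-1}$. Define vectors in $\mathbb R^\Theta$ by $\ell_0=1$ and

$$
w_t=\ell_{t-1}\tilde g_t,\qquad \ell_t=\min\{2,\ E(\ell_{t-1}+w_t\mid\mathcal G_t)\}.
$$

By (A4), $\ell_t$ is a function of $\Sigma_t$. Also $0\le\ell_t\le2$ and $|w_t(\theta)|\le2A\chi_\theta(Z_t)1\{t\notin J\}$. The tower property and induction give

$$
\ell_t\le E\Big\{\prod_{i\le t}(1+\tilde g_i)\ \Big|\ \mathcal G_t\Big\}. \tag{A5}
$$

Let $\mu_t=E(\sum_{i\le t}w_i\mid\mathcal G_t)$ and $\mu^*=\max_{t\le n}|\mu_t|$. The amount removed by clipping is $\Upsilon_t=1+\mu_t-\ell_t$. Since $\mu_t=E(\mu_{t-1}+w_t\mid\mathcal G_t)$,

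$$
\Upsilon_0=0,\qquad \Upsilon_t=\max\{\mu_t-1,\ E(\Upsilon_{t-1}\mid\mathcal G_t)\}.
$$

This is a discrete form of Skorokhod reflection. Induction gives $\Upsilon_t\le E(\max_{i\le t}|\mu_i|\mid\mathcal G_t)$. As $1-\ell_n=\Upsilon_n-\mu_n$, we obtain

$$
E(1-\ell_n)_+\le2E\mu^*. \tag{A6}
$$

*Step 4. One interval of time.* Let $I$ consist of $\tau$ consecutive times, and put

$$
W_I=\sum_{t\in I}w_t,\qquad \Xi=(B_1+k^p\Lambda)A^2v/\eta .
$$

For $a\in\{-1,0,1\}^\Theta$, let $|a|$ be the size of its support. We claim that there is a constant $C_1$ with the following property. For every nonrandom family $\mathcal A$ of at most $e^{B_1}$ such vectors, with probability at least $1-4e^{-\Lambda}$, the event $\Omega_0$ holds and

$$
\langle a,W_I\rangle\le C_1\eta|a|+C_1\tau\Xi\qquad\text{for all }a\in\mathcal A. \tag{A7}
$$

For an $(\mathcal F_t)$-adapted sequence $F$, write

$$
\mathbb M(F)=\sum_{t\in I}(F_t-\mathbb E_{t-1}F_t),\qquad \mathbb V(F)=\sum_{t\in I}\mathbb E_{t-1}F_t^2 .
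$$

If $|F_t|\le1/\lambda$, then $\mathbb E_{t-1}e^{\lambda F_t}\le\exp(\lambda\mathbb E_{t-1}F_t+\lambda^2\mathbb E_{t-1}F_t^2)$. This gives the following form of the inequality of Freedman (1975):

$$
P\{\mathbb M(F)>\lambda\mathbb V(F)+x/\lambda\}\le e^{-x}. \tag{A8}
$$

We first fix two events that do not depend on $a$. Put $r_0=4\Lambda/k$ and $\lambda_j=2^j\eta/B_1$. We use the indices $j\ge0$ with $\lambda_j\le2A$, of which there are at most $\Lambda$. Set

$$
k_j=\big\lceil144\Lambda(A^2r_0/\lambda_j^2+A/\lambda_j)\big\rceil .
$$

For $\zeta\in\Theta^k$, let $H_\zeta(z)=1\{\sum_{i=1}^k\chi_{\zeta_i}(z)\ge p\}$. Let $\xi$ denote a tuple of signed unit vectors $\pm\mathbf e_\theta$, with average $\bar\xi$. Define

$$
\begin{aligned}
G_t^{\zeta,\xi}&=H_\zeta(Z_t)\langle\bar\xi,w_t\rangle &&\text{for $\xi$ of length }k,\\
G_t^{\zeta,\xi,j}&=\{1-H_\zeta(Z_t)\}\,1\{|\langle\bar\xi,w_t\rangle|>2\lambda_j/3\}&&\text{for $\xi$ of length }k_j .
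\end{aligned}
$$

Apply (A8) to the first family with $\lambda=k\Lambda/\eta\le1/(2A)$ and $x=2k\Lambda$. Apply it to the second with $\lambda=1$ and $x=2(k+k_j)\Lambda$. The numbers of pairs $(\zeta,\xi)$ are at most $e^{k\Lambda}$ and $e^{(k+k_j)\Lambda}$, respectively. So, outside an event of probability $2e^{-\Lambda}$, for all $\zeta,\xi,j$,

$$
\mathbb M(G^{\zeta,\xi})\le(k\Lambda/\eta)\,\mathbb V(G^{\zeta,\xi})+2\eta, \tag{A9}
$$

$$
\sum_{t\in I}G_t^{\zeta,\xi,j}\le2\sum_{t\in I}\mathbb E_{t-1}G_t^{\zeta,\xi,j}+2(k+k_j)\Lambda. \tag{A10}
$$

Now fix a nonzero $a\in\mathcal A$. Put $F_t=\langle a,w_t\rangle/|a|$ and $V=16A^2v\tau/|a|$. Since $\rho_t(Z_t)\le4$ for $t\notin J$ and $\ell_{t-1}\le2$, Condition (H1) gives $\mathbb V(F)\le V$.

To bound the drift, recall that $\int g\,dP_0=0$. Therefore

$$
\mathbb E_{t-1}F_t=|a|^{-1}\int\langle a\ell_{t-1},g\rangle\big(\rho_t1\{\rho_t\le4\}-1\big)\,dP_0 .
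$$

For every $\rho\ge0$, we have $(\rho1\{\rho\le4\}-1)^2\le9(\sqrt\rho-1)^2$. By (H1) and the Cauchy–Schwarz inequality, on $\Omega_0$,

$$
\sum_{t\in I}\mathbb E_{t-1}F_t\le\tfrac32\sqrt{V\mathcal H}\le\eta+B_1V/\eta. \tag{A11}
$$

Let $E^a$ denote the average over independent tuples $\zeta$ and $\xi$ drawn as follows. The entries of $\zeta$ are independent and uniform on the support of $a$. Those of $\xi$ are independent and uniform on $\{a_\theta\mathbf e_\theta:a_\theta\ne0\}$. Then $E^a\langle\bar\xi,w_t\rangle=F_t$. Put

$$
r(z)=|a|^{-1}\sum_{\theta:a_\theta\ne0}\chi_\theta(z),\qquad \omega(z)=E^a\{1-H_\zeta(z)\}.
$$

Thus $\omega$ is the probability that a binomial variable with parameters $k$ and $r$ is less than $p$. It follows that

$$
1-\omega\le(kr)^p,\qquad\text{and}\qquad\omega\le e^{p-kr/2}\le e^{-\Lambda}\ \text{ when }r>r_0. \tag{A12}
$$

Split $F=F^{(1)}+F^{(2)}+F^{(3)}$, where

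$$
F_t^{(1)}=\{1-\omega(Z_t)\}F_t,\quad F_t^{(2)}=\omega(Z_t)F_t1\{|F_t|\le\lambda_0\},\quad F_t^{(3)}=\omega(Z_t)F_t1\{|F_t|>\lambda_0\}.
$$

For the first part, $F^{(1)}_t=E^aG_t^{\zeta,\xi}$. By (A12),

$$
E^a(G_t^{\zeta,\xi})^2\le\{1-\omega(Z_t)\}\Big[F_t^2+\frac{4A^2r(Z_t)}{k}1\{t\notin J\}\Big]\le F_t^2+4A^2k^{p-1}r(Z_t)^{p+1}1\{t\notin J\}.
$$

Condition (H2) gives $\mathbb E_{t-1}[r(Z_t)^{p+1}1\{t\notin J\}]\le4v/|a|$. Hence $E^a\mathbb V(G^{\zeta,\xi})\le V(1+k^{p-1})$. Averaging (A9) yields

$$
\mathbb M(F^{(1)})\le2k^p\Lambda V/\eta+2\eta. \tag{A13}
$$

For the second part, apply (A8) with $\lambda=1/\lambda_0$ and $x=2B_1$, and take a union bound over $\mathcal A$. Outside an event of probability $e^{-\Lambda}$, for all nonzero $a\in\mathcal A$,

$$
\mathbb M(F^{(2)})\le B_1V/\eta+2\eta. \tag{A14}
$$

For the third part, hold the data fixed and suppose that $r(Z_t)\le r_0$. Then $\langle\bar\xi,w_t\rangle$ is an average of $k_j$ independent terms bounded by $2A$, with second moment at most $4A^2r_0$. By Bernstein's inequality, it differs from $F_t$ by more than $\lambda_j/3$ with probability at most

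$$
2\exp\{-k_j\lambda_j^2/(72A^2r_0+8A\lambda_j)\}\le e^{-\Lambda}.
$$

If instead $r(Z_t)>r_0$, then $\omega(Z_t)\le e^{-\Lambda}$. In both cases,

$$
\omega(Z_t)1\{|F_t|>\lambda_j\}-e^{-\Lambda}\ \le\ E^aG_t^{\zeta,\xi,j}\ \le\ 1\{|F_t|>\lambda_j/3\}+e^{-\Lambda}.
$$

Average (A10) and apply Chebyshev's inequality to its right side. This gives

$$
\sum_{t\in I}\omega(Z_t)1\{|F_t|>\lambda_j\}\le18V/\lambda_j^2+3\tau e^{-\Lambda}+2(k+k_j)\Lambda .
$$

Multiply by $2\lambda_j$ and sum over $j$. Since $|F_t|\le2A$, $\sum_j\lambda_j\le4A$ and $\sum_j\lambda_j^{-1}\le2/\lambda_0$,

$$
\sum_{t\in I}|F_t^{(3)}|\le C\big(V/\lambda_0+A\tau e^{-\Lambda}+Ak\Lambda+\Lambda^2A^2r_0/\lambda_0+A\Lambda^3\big).
$$

The choice of $k$ gives $\Lambda^2A^2r_0/\lambda_0=4\Lambda^8A^2B/k\le4\eta$. The second and fifth terms are at most $Ak\Lambda\le\eta$. Also $\sum_{t\in I}\mathbb E_{t-1}|F^{(3)}_t|\le V/\lambda_0$. Therefore

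$$
\mathbb M(F^{(3)})\le C(B_1V/\eta+\eta). \tag{A15}
$$

Adding (A11) and (A13)–(A15), and multiplying by $|a|$, proves (A7).

*Step 5. All times at once.* Let $t_I$ be the last time in $I$, and put

$$
u_I=E(W_I\mid\mathcal G_{t_I}),\qquad U_I=(|u_I|-C_1\eta)_+ .
$$

By (A4), $u_I$ is a function of $\Sigma_{t_I}$. Let $a(\Sigma_{t_I})$ have coordinates $\operatorname{sign}\{u_I(\theta)\}1\{U_I(\theta)>0\}$. Let $\mathcal A$ consist of the vectors $a(\sigma)$ for states $\sigma$ whose list has length at most $18B\Lambda$. By Step 2, $|\mathcal A|\le e^{B_1}$, and $a(\Sigma_{t_I})\in\mathcal A$ on $\Omega_0$. Using (A7) and $|w_t|\le1$,

$$
\sum_\theta EU_I(\theta)=E\big\{\langle a(\Sigma_{t_I}),W_I\rangle-C_1\eta|a(\Sigma_{t_I})|\big\}\le\tau(C_1\Xi+4Ne^{-\Lambda}). \tag{A16}
$$

Now let $I$ range over the dyadic intervals $(i2^j,(i+1)2^j]$ whose integer points lie in $\{1,\ldots,n\}$. There are at most $2n$ of them, and their total length is at most $n\Lambda$. Each set $\{1,\ldots,t\}$ is a disjoint union of at most $\Lambda$ of them.

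For $t\ge t_I$, we have $|E(W_I\mid\mathcal G_t)|\le C_1\eta+E(U_I\mid\mathcal G_t)$. Hence

$$
\mu^*\le C_1\eta\Lambda+\sum_IU_I^*,\qquad U_I^*=\max_{t\ge t_I}E(U_I\mid\mathcal G_t).
$$

The sequence in this maximum is a reverse martingale with values in $[0,n]$. Doob's inequality gives $P\{U_I^*(\theta)>x\}\le EU_I(\theta)/x$. Integrating over $n^{-2}\le x\le n$ gives $EU_I^*\le n^{-2}+\Lambda EU_I$. By (A16),

$$
\frac1N\sum_\theta E\mu^*(\theta)\le C_1\eta\Lambda+\frac2n+n\Lambda^2\Big(\frac{C_1\Xi}N+4e^{-\Lambda}\Big)\le\frac C\Lambda+\frac2n. \tag{A17}
$$

The last inequality uses $\Lambda^2\Xi\le C\Lambda^{10p+5}A^2v\{B+(A^2B)^p\}$ and the third condition in (2).

*Step 6. Restoring the exceptional times.* The likelihood ratio of $\Sigma_n$ under $P_\theta^n$ and $P_0^n$ is $E[\prod_t\{1+g_\theta(Z_t)\}\mid\Sigma_n]$. The product $\Pi_\theta=\prod_{t\in J}\{1+\underline g_\theta(Z_t)\}$ is a function of $\Sigma_n$. By (H3) and (A5), the likelihood ratio is at least $\Pi_\theta\ell_n(\theta)$. The final state is a function of $\Sigma_n$, so

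$$
\mathrm{TV}_\theta\le E\{1-\Pi_\theta\ell_n(\theta)\}_+\le E\{1-\ell_n(\theta)\}_++E(1-\Pi_\theta)_+ .
$$

The inequalities $1-x\le-\log x$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, give

$$
(1-\Pi_\theta)_+\le\Big|\sum_{t\in J}g_\theta(Z_t)\Big|+\sum_{t\in J}g_\theta(Z_t)^2+\frac2n .
$$

For every set $J$,

$$
\Big\|\sum_{t\in J}g(Z_t)\Big\|_2^2\le|J|\,\Big\|\sum_{t=1}^ng(Z_t)g(Z_t)^\top\Big\|_{\rm op}.
$$

The Cauchy–Schwarz inequality, (A1), (A3), (H1) and (2) now yield

$$
\frac1N\sum_\theta E(1-\Pi_\theta)_+\le\Big\{\frac{9B(2nA^2v+R\log N)}N\Big\}^{1/2}+\frac{9BR}N+\frac2n\le\frac C{\sqrt\Lambda}+\frac2n .
$$

Together with (A6) and (A17), this bounds the average of $\mathrm{TV}_\theta$ by $C\Lambda^{-1/2}+6/n$. This is at most $1/4$ for large $n$. ■

### Proof of the lower bound in Theorem 2.1

*Step 1. The distributions.* We need a smooth function $\psi$, supported on $[-1,1]$, such that

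$$
|\psi|\le1=\psi(0),\qquad 1-\psi(t)\ge ct^2\ \ (|t|\le1),\qquad \int t^i\psi(t)\,dt=0\ \ (0\le i<p).
$$

To construct it, take a smooth $\phi:\mathbb R\to[0,1]$ supported on $[-1,1]$, whose only maximum is $\phi(0)=1$, with $\phi''(0)<0$. Take smooth $\phi_0,\ldots,\phi_{p-1}$ supported on $[1/2,1]$, with $\int t^i\phi_j(t)\,dt=1\{i=j\}$ for $0\le i<p$. For small $\lambda>0$, the function

$$
\psi(t)=\phi(t/\lambda)-\sum_{j=0}^{p-1}\phi_j(t)\int y^j\phi(y/\lambda)\,dy
$$

has the required properties.

For small $\delta>0$, put

$$
h=\delta^{1/s},\qquad D=\delta^{-d}=\delta^\alpha/h,\qquad \Theta=h\mathbb Z^p\cap[-\delta^\alpha,\delta^\alpha]^p .
$$

Then $D^p\le N\le(3D)^p$. Let $\kappa=1/\alpha$ if $\alpha>0$, and $\kappa=s+1$ otherwise, so that $\kappa>s$. Under $P_0$, let $X$ have the given law, and let $Y$ be independent of $X$ with density

$$
f_0(y)=c_\delta\exp\big[-\{|y|-(p+1)\delta^\alpha\}_+^\kappa\big].
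$$

The normalizing constant $c_\delta$ is bounded above and away from zero. Define

$$
g_\theta(x,y)=\delta\,\psi\{(y-x^\top\theta)/h\},\qquad \chi_\theta(x,y)=1\{|y-x^\top\theta|\le h\}.
$$

The density $f_0$ equals $c_\delta$ wherever $\chi_\theta=1$, and $\int\psi=0$. Hence $dP_\theta=(1+g_\theta)\,dP_0$ is a probability measure with the given covariate law. It is a modal regression model with $\beta=\theta$ and

$$
f(u\mid x)=f_0(u+x^\top\theta)+c_\delta\delta\,\psi(u/h).
$$

Condition (C2) holds with a constant independent of $\delta$, because $\kappa>s$ and $\delta=h^s$. With $y=u+x^\top\theta$,

$$
f(0\mid x)-f(u\mid x)\ge\begin{cases}c\,\delta(u/h)^2,&|u|\le h,\\[2pt] c\,\delta+c\{|y|-(p+1)\delta^\alpha\}_+^\kappa,&|u|>h,\ |y|\le p.\end{cases} \tag{A18}
$$

Suppose that $\alpha>0$. Then $\delta=(\delta^\alpha)^\kappa\ge h^\kappa$ and $|u|\le\{|y|-(p+1)\delta^\alpha\}_++(2p+1)\delta^\alpha$. So both lines of (A18) are at least $c|u|^\kappa$. For $b\in\mathcal B$ we have $|X^\top b|\le p$, and $EXX^\top$ is positive definite by (C1). Therefore

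$$
\mathcal E(b)\ge cE|X^\top(b-\theta)|^\kappa\ge c\|b-\theta\|_\infty^\kappa,
$$

which is (C3). For $\alpha=0$, Condition (C3) is automatic. Thus every $P_\theta$ belongs to $\mathcal P$ when $L\ge L_0$.

Since $X$ is bounded and $EXX^\top$ is positive definite, $P(|X^\top w|>c\|w\|_\infty)\ge c$ for all $w\ne0$. Once $D$ is large, the second line of (A18) gives

$$
\mathcal E(b)\ge c\delta\quad\text{under $P_\theta$, whenever }\|b-\theta\|_\infty>\delta^\alpha/10. \tag{A19}
$$

*Step 2. Conditions* (H1)–(H3). We verify them with $A=\delta$, $v=Ch$ and $R=3\delta^2N/D$. For each choice of the slopes of $\theta$, at most three intercepts give $\chi_\theta(z)=1$. This proves $\|g(z)\|_2^2\le R$.

Let $\Psi(t)=\int\psi(y)\psi(y+t)\,dy$. It is supported on $[-2,2]$, and its moments of order less than $p$ vanish. The density of $(\tilde X,Y)$ under $P_0$ is at most a constant times the standard normal density of $\tilde X$. Integrating the nonnegative function $\langle a,g\rangle^2$ against this bound gives

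$$
E_0\langle a,g\rangle^2\le C\delta^2h\sum_{\theta,\theta'}a_\theta a_{\theta'}\,\Theta_*\{(\theta-\theta')/h\},\qquad \Theta_*(i,j)=E\Psi(i+\|j\|_2G).
$$

Here $(i,j)\in\mathbb Z\times\mathbb Z^{p-1}$, and $G$ is standard normal with density $\varphi$. For $\sigma=\|j\|_2\ge1$, expand $\varphi$ by Taylor's formula to order $p-1$ about $t=0$. The vanishing moments give

$$
|\Theta_*(i,j)|=\Big|\frac1\sigma\int\Psi(t)\varphi\Big(\frac{t-i}\sigma\Big)dt\Big|\le C\sigma^{-p-1}e^{-|i|/\sigma}.
$$

The sum over $i$ is at most $C\|j\|_2^{-p}$, which is summable over $j\in\mathbb Z^{p-1}\setminus\{0\}$. The terms with $j=0$ have a finite sum as well. Since $2|a_\theta a_{\theta'}|\le a_\theta^2+a_{\theta'}^2$, we obtain $E_0\langle a,g\rangle^2\le C\delta^2h\|a\|_2^2$. This proves (H1).

For $p=1$, Condition (H2) follows from $\sum_\theta\chi_\theta\le3$ and $E_0\chi_\theta\le Ch$. For $p\ge2$, let $\mathcal O$ be the union of the cubes of side $h$ centred at the points of $\mathcal S$. Its volume is $|\mathcal S|h^p$. Put

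$$
F(\tilde x,y)=\int_{\mathbb R^{p-1}}1_{\mathcal O}(y-\tilde x^\top b',b')\,db'=\|x\|_2^{-1}\,\mathsf T1_{\mathcal O}\big(x/\|x\|_2,\ y/\|x\|_2\big).
$$

For $\tilde x\in[-1,1]^{p-1}$, the map $(\tilde x,y)\mapsto(x,y)/\|x\|_2$ is injective, with Jacobian bounded above and away from zero. So (A2) gives

$$
\int_{[-1,1]^{p-1}}\int_{\mathbb R}F^{p+1}\,dy\,d\tilde x\le C(|\mathcal S|h^p)^p .
$$

If $\chi_\theta(x,y)=1$, the cube centred at $\theta$ lies in the slab $\{b:|y-x^\top b|\le ph\}$. Consequently,

$$
h^p\sum_{\theta\in\mathcal S}\chi_\theta(x,y)\le\int_{-ph}^{ph}F(\tilde x,y+t)\,dt .
$$

By Jensen's inequality and the bounded density of $P_0$,

$$
E_0\Big(\sum_{\theta\in\mathcal S}\chi_\theta\Big)^{p+1}\le Ch^{-(p-1)(p+1)}(|\mathcal S|h^p)^p=Ch|\mathcal S|^p .
$$

This proves (H2).

Finally, each $g_\theta$ vanishes for $|y|>p+1$ and has Lipschitz constant at most $C\delta/h\le C$. Divide $[-1,1]^{p-1}\times[-p-1,p+1]$ into cubes of side at most $cn^{-2}$. Let $\underline g_\theta$ be the infimum of $g_\theta$ on each cube, and zero outside. This gives (H3) whenever $e^\Lambda\ge Cn^{2p}$.

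*Step 3. The choice of $\delta$.* Put $B=qM$ and $\Delta_0=\Delta(n,B,1)$. Fix the random seed, so that the estimator is deterministic. Note that $A^2v=C\delta^\nu$.

If $\Delta_0=n^{-1/\nu}$, take $\delta=c\Delta_0$ with $c$ small. The Kullback–Leibler divergence of $P_\theta^n$ from $P_0^n$ is at most $nE_0g_\theta^2\le Cn\delta^\nu$. Pinsker's inequality gives $\mathrm{TV}_\theta\le1/4$.

Otherwise, $n\Delta_0^\nu>1$ and

$$
nB\Delta_0^{\nu+pd}\le1,\qquad nB^p\Delta_0^{\nu+p(d+2)}\le1 .
$$

It follows that $B\le\Delta_0^{-(d+2)}\le n$ and $\Delta_0\le n^{-1/(\nu+pd)}$. Take $\Lambda=C\log n$ with $C$ large, and $\delta=\Delta_0\Lambda^{-10p-7}$. For large $n$ we have $\delta\ge1/n$ and $N\le(3n)^p$, so $\Lambda$ meets the requirements of (H3) and of Proposition 2.2. Moreover,

$$
A(1+A^2B)\le\delta+\delta^{1-d},\qquad BR/N=3B\delta^{d+2}\le3(\delta/\Delta_0)^2,
$$

$$
nA^2v\{B+(A^2B)^p\}/N\le C\{nB\delta^{\nu+pd}+nB^p\delta^{\nu+p(d+2)}\}\le C(\delta/\Delta_0)^2 .
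$$

Since $d\le1/2$, all three inequalities in (2) hold for large $n$. Proposition 2.2 shows that the average of $\mathrm{TV}_\theta$ is at most $1/4$.

In both cases $D\to\infty$. Hence any point of $\mathcal B$ is within sup-norm distance $\delta^\alpha/10$ of at most a quarter of the points of $\Theta$. Applying this to the output under $P_0^n$, and then changing measure, gives

$$
\frac1N\sum_\theta P_\theta^n\big(\|\hat\beta-\theta\|_\infty>\delta^\alpha/10\big)\ge\frac34-\frac14=\frac12 .
$$

This persists after averaging over the seed. It proves the lower bound for the coefficients, and (A19) gives the lower bound for $\mathcal R$. ■

### Proof of the upper bound in Theorem 2.1

Take $m_j=\lceil C_2h_j^{-(2s+1)}\log n\rceil$ and choose $j_*$ with $m_{j_*}\le n$. Put $\delta=h_{j_*}^s$.

*Accuracy.* By (C2), the bias of $\hat Q_j(b)$ is at most $Ch_j^s$. Its summands are bounded by $C/h_j$ and have variance at most $C/h_j$. The residual $Y-X^\top b$ has density at most $L$.

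There are polynomially many levels, batches and nodes. For large $C_2$, Bernstein's inequality and a union bound give an event of probability at least $1-1/n$ on which

$$
|\hat Q_j(b)-Q(b)|\le Ch_j^s,\qquad \#\{i\le m_j:|Y_i-X_i^\top b|\le(pk+1)h_j\}\le Ckh_j^{-2s}\log n. \tag{A20}
$$

These bounds hold simultaneously for all levels, batches and nodes, and all integers $1\le k\le2/h_j$. They therefore allow the batches to be reused. Rounding changes $\hat Q_j$ by at most $Ch_j^{-2}n^{-2}\le Ch_j^s$. We work on this event.

On a cell, $Q$ differs from its Taylor polynomial of degree $s_0$ by at most $Ch_j^s$. Interpolation reproduces that polynomial and has a bounded Lebesgue constant. The interpolant is therefore within $Ch_j^s$ of $Q$ on the whole cell. Its gradient is bounded, so maximizing on the grid loses only $O(n^{-2})$.

Hence $\beta\in\mathcal B_j$ implies $\mathcal E(\hat\beta_j)\le C_3h_j^s$ for a constant $C_3$. Set $r_j=L(C_3h_j^s)^\alpha$. Condition (C3) then gives $\beta\in\mathcal B_{j+1}$. By induction, $\mathcal E(\hat\beta_{j_*})\le C_3\delta$.

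*Number of readings.* Each $\mathcal B_j$ has at most $C\delta^{-d}$ cells per side. The current box and the best pair take $O(\log n)$ bits, as does each running sum or stored observation. Counting therefore serves $\lfloor cM/\log n\rfloor\ge1$ cells per reading.

By (A20), storing serves a cube with $\lfloor cM\delta^2/\log^2n\rfloor$ cells per side, or all of $\mathcal B_j$ if that is smaller. There are $O(\log n)$ levels, so the total number of readings is at most

$$
C\log n\,\Big[1+\min\Big\{\frac{\delta^{-pd}\log n}M,\ \Big(\frac{\delta^{-d-2}\log^2n}M\Big)^p\Big\}\Big].
$$

If storing cannot serve even one cell, the second entry of the minimum is at least $c\delta^{-pd}$, and counting alone gives this bound.

The $q$ passes provide $q\lfloor n/m_{j_*}\rfloor\ge cqn\delta^\nu/\log n$ readings. These suffice, and $m_{j_*}\le n$, as soon as $\delta\ge\Delta(n,M,q)\log^Cn$ for a large $C$. Choose the largest such $j_*$. Since $\mathcal E\le L$, we obtain $E\,\mathcal E(\hat\beta)\le C_3\delta+L/n$, which is the upper bound in (1). The bound for the coefficients follows from (C3) and Jensen's inequality. ■

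### Proof of Corollary 2.1

Part (i) follows from $\Delta(n,M,q)\le\Delta(n,M,1)$ and $\Delta(n,qM,1)\ge q^{-1/2}\Delta(n,M,1)$.

For (ii), the upper bound is immediate. For the lower bound, let $B=qM$ and $\delta=(nB)^{-1/(\nu+pd)}$. We may assume that $\delta>n^{-1/\nu}$, so that $B<\delta^{-pd}$. Then

$$
nB^p\delta^{\nu+p(d+2)}=B^{p-1}\delta^{2p}\le\delta^{p\{2-(p-1)d\}}\le1 .
$$

Hence $\Delta(n,B,1)=\delta$.

For (iii), the first entry of the minimum in $\Delta(n,B,1)$ is at most $n^{-1/\nu}$ exactly when $B\ge n^{pd/\nu}$. The second is at most $n^{-1/\nu}$ exactly when $B\ge n^{(d+2)/\nu}$. Allowing a logarithmic factor in the rate changes these thresholds by logarithmic factors. Now apply (1). ■

### Proof of Proposition 2.1

Run Algorithm 1 with the same tuning, taking $h=h_{j_*}$ to be a sufficiently large constant multiple of $(\log^2n/n)^{1/(2s+1)}$. Since $\alpha\ge1/s$, each $\mathcal B_j$ has a bounded number of cells. Counting needs one reading per level, so one pass suffices, with a batch to spare.

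On the event (A20), $\|\hat\beta_{j_*}-\beta\|_\infty\le Ch$. We can thus choose a cube in $\mathcal B$ that contains $\beta$ and is made of a bounded number of cells. Use the spare batch to interpolate $\hat Q_{j_*}$ by a single polynomial $\tilde Q$ at $(s_0+1)^p$ equally spaced nodes of this cube. Let $\hat\beta$ maximize $\tilde Q$ over the points of $n^{-2}\mathbb Z^p$ in the cube.

The polynomial $\tilde Q$ is within $Ch^s$ of the Taylor polynomial of $Q$. After rescaling the cube, the equivalence of norms on polynomials of fixed degree gives $\|\nabla\tilde Q-\nabla Q\|_\infty\le Ch^{s-1}$ there. By (C3),

$$
\mathcal E(\hat\beta)\le(Q-\tilde Q)(\beta)-(Q-\tilde Q)(\hat\beta)+Cn^{-2}\le Ch^{s-1}\mathcal E(\hat\beta)^\alpha+Cn^{-2}.
$$

Hence $\mathcal E(\hat\beta)\le Ch^{(s-1)/(1-\alpha)}+Cn^{-2}$. The complement of the event (A20) adds at most $L/n$ to the risk. Both remainders are negligible, because $(s-1)/\{(2s+1)(1-\alpha)\}<1$. ■
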